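# Fletcher-Reeves type methods can have nonstationary accumulation points

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [15], Zou and Zhang proved that an inexact modified Fletcher-Reeves (MFR) method for symmetric nonlinear equations satisfies $\liminf\|\nabla f(x_k)\|=0$, where $f$ is half the squared residual norm. The classical theorems on the Fletcher-Reeves (FR) method have the same form. We show that the lower limit cannot be replaced by a limit. For every $n\ge2$ we construct a $C^\infty$ function on $R^n$, equal to $\frac12\|x\|^2$ outside an arbitrarily small ball, and a starting point from which the unrestarted FR method with exact line searches accumulates at every point of a circle. Only one point of the circle is stationary, and the gradient norm is at least 1 at all but an arbitrarily small fraction of the iterations. Each step ends at the first local minimizer on the search ray, which for $n\ge3$ is also the unique global one. For every choice of parameters, we also give a $C^\infty$ symmetric system in four unknowns and a starting point for which the method of [15], with its own line search, has a nonstationary accumulation point. The examples are not analytic.

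**Keywords.** The FR method; the MFR method; symmetric nonlinear equations; global convergence; counterexample.

**AMS subject classification 2010.** 90C30, 65K05.

## 1 Introduction

We study conjugate gradient methods for the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

and for the system

$$F(x)=0,\tag{1.2}$$

where $F:R^n\to R^n$ has a symmetric Jacobian. For (1.2) we take $f=\frac12\|F\|^2$.

The methods have the form $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and

$$d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\quad k\ge1.\tag{1.3}$$

The FR method [6] takes $g_k=\nabla f(x_k)$ and $\theta_k=1$. The MFR method of Zhang, Zhou and Li [14] takes the same $g_k$ and

$$\theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.4}$$

Zou and Zhang [15] adapted the MFR method to (1.2). They used a difference quotient and a nonmonotone line search, both due to Li and Fukushima [9].

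**Algorithm 1** ([15]).

**Step 0.** Take $x_0\in R^n$, constants $\sigma_1,\sigma_2,\alpha_{-1}>0$ and $r\in(0,1)$, and a summable positive sequence $\{\eta_k\}$. Put $k=0$.

**Step 1.** Compute $d_k$ from (1.3)-(1.4) with

$$g_k=\frac{F(x_k+\alpha_{k-1}F(x_k))-F(x_k)}{\alpha_{k-1}}.\tag{1.5}$$

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma_1\|\alpha d_k\|^2-\sigma_2\|\alpha F(x_k)\|^2.\tag{1.6}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

For a general $f$ with bounded level sets and Lipschitz gradient, the convergence theorems for these methods assert that

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.\tag{1.7}$$

Zoutendijk [16] proved (1.7) for the FR method with exact line searches. Al-Baali [2] proved it under the strong Wolfe conditions with curvature constant below $1/2$, and Gilbert and Nocedal [7] extended this to a family of related methods. Dai and Yuan [5] proved (1.7) for their method under the standard Wolfe conditions. The theorem of [14] has the same conclusion, as does that of [15], which assumes a Lipschitz Jacobian.

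Property (1.7) says that some accumulation point is stationary. For steepest descent with Wolfe steps every accumulation point is stationary, and Grippo and Lucidi [8] obtained this for the Polak-Ribière method with a special line search. It is natural to ask whether the lower limit in (1.7) is only a weakness of the proofs. We know of no earlier answer for the FR method with exact line searches.

Earlier counterexamples concern situations in which (1.7) itself fails or the method breaks down. They include Powell's example for the Polak-Ribière method [12], the examples of Dai and Yuan for the FR method with loose line searches [4], and recent examples in vector optimization [10]. For symmetric systems whose Jacobian is bounded and uniformly nonsingular, global linear convergence of another method is now known [13]. In that case (1.7) already forces the residual of Algorithm 1 to vanish, so our question concerns systems whose Jacobian is singular somewhere.

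We show that (1.7) cannot be improved to a limit.

- Theorem 2.1 treats exact line searches in every dimension $n\ge2$. With such searches the FR, MFR, conjugate descent and Dai-Yuan methods coincide. Our steps also satisfy the strong Wolfe conditions. Hence one example applies to the theorems of [2, 5, 7, 16].
- Lemma 3.2 and Theorem 3.1 treat the backtracking line searches of [14] and [15], in dimensions three and four respectively.

Both constructions use the normalized direction $q_k=d_k/\|g_k\|^2$, which underlies the classical proofs of (1.7). By induction, (1.3)-(1.4) are equivalent to $q_{-1}=0$ and

$$q_k=q_{k-1}-(1+g_k^Tq_{k-1})\frac{g_k}{\|g_k\|^2}.\tag{1.8}$$

In particular $g_k^Tq_k=-1$. With exact line searches $g_k^Tq_{k-1}=0$, so $\theta_k=1$ and

$$q_k=q_{k-1}-\frac{g_k}{\|g_k\|^2}.\tag{1.9}$$

Thus one small gradient makes all later $q_k$ long, and large gradients can then hardly turn the direction. Powell [11] observed that the FR method may for this reason creep along a level curve in tiny steps. We make it return infinitely often to a region where $f$ is very flat. Each visit lengthens $q_k$ enough to pay for another trip around the curve. Section 3 also uses a flat function supported on a spiral, a device going back to Curry [3]; see also [1].

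Section 2 deals with exact line searches and Section 3 with backtracking.

## 2 Exact line searches

Fix $n\ge2$, $\delta\in(0,1)$ and a unit vector $e\in R^n$. Let $A:[0,\infty)\to[0,1]$ be a nondecreasing $C^\infty$ function with $A(t)=\exp(-1/t)$ for small $t>0$ and $A(t)=1$ for $t\ge\delta$. Define

$$w(x)=\frac{\|x\|^2-1}{2},\qquad \rho(x)=\big(\|x-e\|^{10}+w(x)^2\big)^{1/10},$$

$$a(x)=A(\rho(x)),\qquad h(x)=a(x)w(x),\qquad Q(x)=a(x)\rho(x)^{30}.\tag{2.1}$$

Since $\rho^{10}$ is a polynomial that vanishes only at $e$, the functions $a$ and $h$ are $C^\infty$, and

$$\|D^ja(x)\|\le C_j\,\rho(x)^{-11j}a(x),\qquad \|x\|\le2,\ x\ne e.\tag{2.2}$$

We have $h(x)=w(x)$ when $\|x-e\|\ge\delta$. Also $\nabla h(x)\in\mathrm{span}\{x,e\}$, by rotational symmetry.

We first construct a polygon along which $h$ decreases. Most of its vertices obey (1.9) for $h$. We then alter $h$ near the remaining vertices so that they obey it too.

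Call a pair $(x,\lambda)$ with $\lambda>0$ *admissible* if

$$0<\lambda h(x)\le110,\qquad \lambda Q(x)\ge\tfrac12.$$

For such a pair put $\ell=1/(\lambda a(x))$. Then

$$0<w(x)\le110\ell,\qquad \ell\le2\rho(x)^{30}.\tag{2.3}$$

In this section the symbols $O$, $o$ and $\sim$ refer to $\lambda\to\infty$, uniformly in all other variables. Since $1/\lambda\ge\ell A((\ell/2)^{1/30})$, we have $\ell=o(1)$ and hence $\|x\|\sim1$.

Let $\varphi(x)\in[0,\pi]$ be the angle between $x$ and $e$, and put

$$W(\varphi)=A\big(2\sin(\varphi/2)\big)\big(2\sin(\varphi/2)\big)^{30}.$$

The function $W$ increases on $[0,\pi]$.

**Lemma 2.1.** *Let $(x,\lambda)$ be admissible, with $\lambda$ large.*

*(i) We have $\rho(x)\sim2\sin(\varphi(x)/2)$ and $Q(x)\sim W(\varphi(x))$. If $\|y-x\|\le\ell^{2/5}$, then*

$$\rho(y)\sim\rho(x),\qquad a(y)\sim a(x),\qquad \nabla h(y)=a(x)(x+o(1)).$$

*(ii) Let $v$ be a unit vector with $\nabla h(x)^Tv=-a(x)m$, where $0<m\le15\sqrt\ell$. Put $\psi(s)=h(x+sv)$. Then $\psi''(s)\sim a(x)$ on $[0,\ell^{2/5}]$. The first positive zero $s^*$ of $\psi'$ is the unique global minimizer of $\psi$ on $[0,\infty)$, and*

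$$s^*\sim m,\qquad \psi(0)-\psi(s^*)\sim\tfrac12a(x)m^2.$$

*Proof.* Write $\rho=\rho(x)$ and $\bar s=\ell^{2/5}$. By (2.3),

$$\bar s\rho^{-11}=O(\ell^{1/30})=o(1).\tag{2.4}$$

(i) Since $\|x\|>1$, we have

$$0\le\rho-2\sin(\varphi(x)/2)\le w(x)^{1/5}+w(x)=O(\ell^{1/5})=o(\rho^2).$$

As $(\log A)'(t)=O(t^{-2})$, this gives the first two claims.

On the ball $\|y-x\|\le\bar s$, the polynomial $\rho(y)^{10}$ varies by $O(\bar s)=o(\rho^{10})$. By (2.2) and (2.4), $\log a(y)$ varies by $o(1)$. The last claim follows from $\nabla h(y)=a(y)y+w(y)\nabla a(y)$ and $w(y)=O(\bar s)$.

(ii) The same formula for $\nabla h$ gives $|x^Tv|\le m+O(\ell\rho^{-11})=O(\sqrt\ell)=o(\bar s)$. Let $y=x+sv$. Then

$$w(y)=w(x)+s\,x^Tv+s^2/2.\tag{2.5}$$

For $0\le s\le\bar s$ we thus have $y^Tv=O(\bar s)$ and $w(y)=O(\bar s^2)$. By (2.2) and (2.4),

$$\psi''(s)=a(y)+2(y^Tv)\nabla a(y)^Tv+w(y)v^T\nabla^2a(y)v\sim a(x).$$

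Integration gives the estimates for $s^*$ and $\psi(s^*)$, and $s^*$ is the unique minimizer on $[0,\bar s]$.

Now let $s\ge\bar s$. By (2.5), $w(y)\ge w(x)+s^2/4$, and so

$$\rho(y)\ge\max\{\rho-s,\ (s^2/4)^{1/5}\}.$$

The right side is at least $\rho-2\rho^{5/2}$. If $\rho$ is below a small constant, this gives $a(y)\ge a(x)/2$. Otherwise the right side is bounded below by a positive constant. In both cases $a(y)\ge c\,a(x)$ for a constant $c>0$. Hence

$$\psi(s)\ge c\,a(x)\ell^{4/5}/4>110\,a(x)\ell\ge\psi(0).\qquad\square$$

Suppose that $\nabla h(x)^Tq=-1$. A *regular step* from $(x,q)$ moves to the minimizer $x^+$ of $h$ on the ray from $x$ in the direction $q$, and puts $q^+=q-\nabla h(x^+)/\|\nabla h(x^+)\|^2$. Then $\nabla h(x^+)^Tq^+=-1$.

We call $(x,q)$ a *starting pair*, with $\lambda=\|q\|$, if

$$\nabla h(x)^Tq=-1,\qquad 99\le\lambda h(x)\le101,\qquad 7\le\lambda Q(x)\le9,$$

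the vector $q$ lies in $\mathrm{span}\{x,e\}$, and $\varphi$ increases at $x$ in the direction $q$. In this plane we measure the polar angle from $e$, oriented so that $x$ has angle $\varphi(x)$.

The next lemma shows that regular steps lead once around the unit circle.

**Lemma 2.2.** *Let $(x,q)$ be a starting pair with $\lambda$ large. Regular steps from $(x,q)$ reach a first point $c$ with $\lambda Q(c)\le1$, and $\lambda Q(c)\sim1$. Up to this point the iterates $(x_k,q_k)$ lie in $\mathrm{span}\{x,e\}$ and satisfy*

$$\|q_k\|\sim\lambda,\qquad 95\le\lambda h(x_k)\le101.$$

*The polar angle increases from $o(1)$ to $2\pi-o(1)$, in increments $\sim1/(\lambda a(x_k))$.*

*Proof.* The iterates stay in the plane because the gradients do. Suppose that so far $\lambda Q(x_k)>1$, $h(x_k)>0$ and $\lambda\le\|q_k\|\le1.01\lambda$. Then $(x_k,\|q_k\|)$ is admissible, and Lemma 2.1 applies with $m=\ell_k=1/(\|q_k\|a(x_k))$.

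The step has length $\sim\ell_k$ and lowers $h$ by $\sim\ell_k/(2\|q_k\|)$. Its direction is orthogonal to $x_k$ up to $o(1)$. The vector $q_{k+1}-q_k$ is orthogonal to $q_k$ and has norm $\sim\ell_k\|q_k\|$. Thus the direction turns by $o(1)$, and

$$\|q_{k+1}\|^2=\|q_k\|^2\big(1+(1+o(1))\ell_k^2\big).\tag{2.6}$$

It follows that the sense of rotation is preserved and that the polar angle increases by $\sim\ell_k$.

By (2.3) and Lemma 2.1(i), $\ell_k=o(\varphi(x_k))$. The polar angle therefore cannot reach $2\pi$, and $\sum\ell_k\le2\pi+o(1)$. Hence $\sum\ell_k^2=o(1)$, and (2.6) gives $\|q_{k+1}\|\sim\lambda$. Moreover,

$$\lambda h(x_{k+1})\ge99-\pi-o(1)\ge95.$$

The induction continues as long as $\lambda Q(x_k)>1$. It stops after finitely many steps, since $\ell_k\ge1/(1.01\lambda)$.

Consecutive values of $Q$ have ratio $1+o(1)$, so $\lambda Q(c)\sim1$. While the polar angle is at most $\pi$, the monotonicity of $W$ gives $\lambda Q(x_k)\ge7-o(1)$. Thus $c$ has polar angle greater than $\pi$. Finally, $W(\varphi)=O(1/\lambda)$ at both $x$ and $c$, so $\varphi=o(1)$ at both points. $\square$

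We call the polygon of Lemma 2.2 a *sweep*. At its end we reverse the direction in three steps, which form a *turn*. Let $c_1=c$, and let $v_0$ be the unit direction of the last step of the sweep. Write $a=a(c)$ and $\ell=1/(\lambda a)$.

**Lemma 2.3.** *There are unit vectors $v_i$ and points $c_{i+1}=c_i+s_iv_i$, $i=1,2,3$, with $(1-o(1))\ell\le s_i=O(\sqrt\ell)$, such that the following hold.*

*(i) The angle between $v_{i-1}$ and $v_i$ is $\pi/3+o(1)$.*

*(ii) The derivative of $h$ in the direction $v_i$ is negative on $[c_i,c_{i+1})$. Within distance $\ell^3$ of $c_i$ on this segment, it is at most $-(1-o(1))/\lambda$. Moreover,*

$$h(c_i)-h(c_{i+1})\ge(\tfrac12-o(1))s_i/\lambda.$$

*(iii) For $i=1,2,3$ and $0\le s\le\ell^3$, we have $h(c_i-sv_{i-1})\ge h(c_i)+as^2/3$.*

*(iv) The point $c_4$ is the unique minimizer of $h$ on the ray from $c_3$ in the direction $v_3$. If $n\ge3$, the corresponding statement also holds for $c_2$ and $c_3$.*

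*(v) We have $\lambda h(c_4)\sim12.5$ and $\lambda Q(c_4)\sim1$. The vector $v_3$ lies in $\mathrm{span}\{c_4,e\}$. It is within $o(1)$ of the unit tangent at $c_4$ along which $\varphi$ increases. This plane makes an angle $O(\ell/\rho(c))$ with the plane of the sweep.*

*Proof.* If $n\ge3$, let $b$ be a unit vector orthogonal to the plane of the sweep. If $n=2$, let $b=-\nabla h(c)/\|\nabla h(c)\|$. In both cases $b^Tv_0=0$. Put

$$\bar v_1=\tfrac12(v_0+\sqrt3\,b),\qquad \bar v_2=\tfrac12(-v_0+\sqrt3\,b).$$

Suppose that $n\ge3$. Near $c$, both vectors are orthogonal to $\nabla h$ up to an angle $o(1)$. For $i=1,2$ we can therefore choose a unit vector $v_i=\bar v_i+o(1)$ with $\nabla h(c_i)^Tv_i=-1/\lambda$. Let $c_{i+1}$ minimize $h$ on the resulting ray. Lemma 2.1 gives $s_i\sim\ell$.

If $n=2$, take $v_i=\bar v_i$ and $s_i=\ell$ for $i=1,2$. By Lemma 2.1(i), the slope of $h$ on these two segments is $\sim-\sqrt3\,a/2$.

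In both cases $93\le\lambda h(c_3)\le101$, and $(c_3,\lambda)$ is admissible. The distance from $c$ to the line through $0$ and $e$ is $\sim\rho(c)$, while $\|c_3-c\|=O(\ell)$. So $\mathrm{span}\{c_3,e\}$ makes an angle $O(\ell/\rho(c))=o(1)$ with the plane of the sweep.

Define $m>0$ by

$$\tfrac12a(c_3)m^2=h(c_3)-12.5/\lambda.$$

Then $12\sqrt\ell\le m\le14\sqrt\ell$. Choose a unit vector $v_3=-v_0+o(1)$ in $\mathrm{span}\{c_3,e\}$ with $\nabla h(c_3)^Tv_3=-a(c_3)m$. Let $c_4$ minimize $h$ on the resulting ray.

Part (i) holds by construction, and (iv) and (v) follow from Lemma 2.1. On the segments that end at a minimizer, including the last segment of the sweep, (ii) and (iii) follow by integrating $\psi''\sim a$. On the two planar segments they follow from the slope computed above and $1/\lambda=a\ell=o(a)$. $\square$

We can now prove the main result.

**Theorem 2.1.** *Let $n\ge2$ and $0<\delta<1$, and let $e\in R^n$ be a unit vector. There are $f\in C^\infty(R^n)$, with $f(x)=\frac12\|x\|^2$ whenever $\|x-e\|\ge\delta$, and an infinite sequence $\{x_k\}$ generated by the FR method, with the following properties.*

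*(a) The stepsize $\alpha_k$ is the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$, and it is a strict local minimizer. If $n\ge3$, it is also the unique global minimizer on $[0,\infty)$. Moreover,*

$$f(x_{k+1})\le f(x_k)+0.49\,\alpha_kg_k^Td_k.\tag{2.7}$$

*(b) The accumulation points of $\{x_k\}$ form a circle through $e$ with center $0$. The point $e$ is the only stationary point of $f$ on this circle.*

*(c) For all large $K$, at least $(1-8\delta)K$ of the indices $k<K$ satisfy $\|\nabla f(x_k)\|\ge1$. For every $\delta$, we have $\limsup\|\nabla f(x_k)\|\ge1$.*

*Proof.* **Step 1: the polygon.** Fix a large $\lambda$ and choose $x_0$ with $\lambda h(x_0)=100$ and $\lambda Q(x_0)=8$. To find such a point, solve $\lambda A(\rho)\rho^{30}=8$ for $\rho$. On the sphere $w(x)=12.5\rho^{30}$, the function $\rho(x)$ ranges from $O(\rho^6)$ to at least 2, so it takes the value $\rho$.

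Choose $q_0\in\mathrm{span}\{x_0,e\}$ with $\|q_0\|=\lambda$ and $\nabla h(x_0)^Tq_0=-2$, such that $\varphi$ increases along $q_0$. Let $x_1$ minimize $h$ on this ray, and put $q_1=q_0-\nabla h(x_1)/\|\nabla h(x_1)\|^2$. By Lemma 2.1, $(x_1,q_1)$ is a starting pair.

From each starting pair we perform a sweep and then a turn. At the vertex $x_k=c_i$, $i=1,2,3$, we put

$$q_k=\frac{\|q_{k-1}\|}{v_{i-1}^Tv_i}\,v_i.\tag{2.8}$$

At $c_1$ this replaces the regular update. By Lemma 2.3(i), the three norms are $\sim2\lambda$, $\sim4\lambda$ and $\sim8\lambda$, where $\lambda$ belongs to the current starting pair. At $c_4$ we make the regular update, which changes $q$ by $o(\lambda)$. By Lemma 2.3(v), the result is a new starting pair.

If the first $\lambda$ is large enough, this process continues forever. The norms $\lambda_j$ of the successive starting pairs satisfy

$$7\le\lambda_{j+1}/\lambda_j\le9.\tag{2.9}$$

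Call $x_0$ and the vertices $c_1,c_2,c_3$ of all turns *special*. For every $k$ put

$$g_k=-\frac{q_k-q_{k-1}}{\|q_k-q_{k-1}\|^2},\qquad q_{-1}=0.$$

Then (1.9) holds. Also $g_k^Tq_{k-1}=0$, using (2.8) at the turns, and hence $g_k^Tq_k=-1$. At a nonspecial vertex $g_k=\nabla h(x_k)$. At a special vertex $\|g_k\|=O(1/\lambda)$.

**Step 2: the function.** At a special vertex $x_k$, let $\lambda$, $a$ and $\ell$ be the numbers belonging to its turn. For $k=0$, use the pair $(x_0,\lambda)$. Let $B_k$ be the closed ball with center $x_k$ and radius $R_k=\ell^3$, and put

$$p_k(y)=h(x_k)+g_k^T(y-x_k)+\|y-x_k\|^2/\lambda.$$

Let $\zeta:R^n\to[0,1]$ be smooth, radial and radially nonincreasing, equal to 1 near 0 and supported in the unit ball. Define

$$f(y)=\frac12+h(y)+\sum_{k\ \mathrm{special}}\zeta\Big(\frac{y-x_k}{R_k}\Big)\big(p_k(y)-h(y)\big).\tag{2.10}$$

At a special vertex, $\lambda\exp(-1/\rho)\rho^{30}$ lies between two positive constants. Thus $\rho\sim1/\log\lambda$, and $\ell$ is of order $(\log\lambda)^{-30}$. By (2.2) and $a=1/(\lambda\ell)$, the $C^m$ norm of the corresponding term in (2.10) is at most

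$$C_m\lambda^{-1}(\log\lambda)^{C_m}.$$

These bounds are summable by (2.9), so $f\in C^\infty$. The balls $B_k$ lie in $\{\|x-e\|<\delta\}$ and accumulate only at $e$. Hence $f(x)=\frac12\|x\|^2$ when $\|x-e\|\ge\delta$.

On $B_k$, both $h$ and $p_k$ equal $h(x_k)+O(a\ell^3)$. On each segment adjacent to $x_k$, the function $h$ falls by at least $a\ell^2/3$. Since $h$ decreases strictly along the whole polygon, the balls are pairwise disjoint and $h>0$ on them. For the same reason, $B_k$ contains no other vertex and meets only the segments adjacent to $x_k$. Therefore

$$f(x_k)=\tfrac12+h(x_k),\qquad \nabla f(x_k)=g_k\qquad\text{for all }k.$$

By (1.9), the vectors $d_k=\|g_k\|^2q_k$ are the FR directions for $f$.

**Step 3: the line searches.** Outside the balls, $f$ has negative derivative along each segment $[x_k,x_{k+1})$. Inside $B_k$, with primes denoting derivatives along the polygon,

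$$f'=(1-\zeta)h'+\zeta p_k'+\zeta'(p_k-h).\tag{2.11}$$

At distance $s$ along the outgoing segment,

$$p_k=h(x_k)-s/\|q_k\|+s^2/\lambda,$$

so $p_k'<0$. Also $h'\le-1/\|q_k\|$ there. This follows from Lemma 2.3(ii), or from the choice of $q_0$ when $k=0$. Thus $p_k\ge h$. Since $\zeta'\le0$, (2.11) is negative.

At distance $s>0$ before $x_k$ on the incoming segment, $p_k=h(x_k)+s^2/\lambda$. Thus $p_k'<0$, and $p_k\le h$ by Lemma 2.3(iii). Since $\zeta'\ge0$, (2.11) is again negative.

At the end of every segment $f'=0$ and $f''>0$. This proves the first claim of (a). By Lemmas 2.1 and 2.3, every step lowers $f$ by at least $(\frac12-o(1))\|x_{k+1}-x_k\|/\|q_k\|$. Since $-\alpha_kg_k^Td_k=\|x_{k+1}-x_k\|/\|q_k\|$, we obtain (2.7).

Let $n\ge3$. Then $x_{k+1}$ is the unique minimizer of $h$ on the $k$th ray, and we must check the balls $B_j$ that this ray meets.

- If $j\le k$, then $f>f(x_{j+1})\ge f(x_{k+1})$ on $B_j$.
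- If $j=k+1$, both $h$ and $p_j$ exceed $h(x_{k+1})$ at every point of the ray other than $x_{k+1}$. So does any convex combination of them.
- If $j\ge k+2$, then $h<h(x_{k+1})$ on $B_j$, so the ray misses $B_j$.

This completes the proof of (a).

**Step 4: the limiting behavior.** By Lemma 2.3(v), the planes of sweeps $j$ and $j+1$ make an angle $O((\log\lambda_j)^{-29})$. These angles are summable, so the planes converge. By (2.3) and Lemma 2.2, the accumulation points form the unit circle of the limiting plane. On this circle $\nabla f(x)=a(x)x$, which vanishes only at $e$. This proves (b).

An iterate with $\|x_k-e\|\ge\delta$ has $\|\nabla f(x_k)\|=\|x_k\|>1$. Every other iterate has $\varphi(x_k)\le1.05\delta$. In sweep $j$ the polar angle advances by at least $(1-o(1))/\lambda_j$ per step, and by $\sim1/\lambda_j$ where $a=1$.

Hence sweep $j$ and its turn contain at most $3\delta\lambda_j$ iterates with $\|x_k-e\|<\delta$, and at least $4\lambda_j$ other iterates. In particular $\limsup\|\nabla f(x_k)\|\ge1$.

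Suppose that $x_K$ belongs to sweep $j$ or its turn, with $j$ large. By (2.9), $K\ge4\lambda_j/9$. At most $1+3.5\delta\lambda_j\le8\delta K$ of the earlier iterates lie within distance $\delta$ of $e$. This proves (c). $\square$

The function of Theorem 2.1 has bounded level sets and a globally Lipschitz gradient. By (a), its steps satisfy the strong Wolfe conditions for every curvature constant and every decrease constant up to $0.49$. Thus it meets the hypotheses of the theorems in [2, 5, 7, 16], and (1.7) does hold for it.

## 3 Backtracking line searches

A backtracking search has $\alpha_k\le1$, so it takes very short steps where $f$ is flat and cannot make the turns of Lemma 2.3. We use another feature of (1.8). If $f$ is affine along a step, then $1+g_k^Tq_{k-1}=0$. The direction then stays the same, however large the component of $g_k$ orthogonal to it may be.

The following bound controls the direction elsewhere.

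**Lemma 3.1.** *Let $q_k$ satisfy (1.8) with nonzero vectors $g_k$. Put $n_k=-g_k/\|g_k\|$, and let $\gamma_k$ be the angle between $q_k$ and $n_k$. Then $\gamma_k<\pi/2$ and*

$$\tan\gamma_k\le\|g_k\|\sum_{i=1}^k\frac{\|n_i-n_{i-1}\|}{\|g_{i-1}\|}.$$

*Proof.* Since $g_k^Tq_k=-1$, we can write $q_k=n_k/\|g_k\|+q_k^\perp$, with $q_k^\perp$ orthogonal to $n_k$ and $q_0^\perp=0$. By (1.8), $q_k^\perp$ is the projection of $q_{k-1}$ onto the orthogonal complement of $n_k$. Hence

$$\|q_k^\perp\|\le\|q_{k-1}^\perp\|+\|n_k-n_{k-1}\|/\|g_{k-1}\|.$$

Sum these inequalities and use $\tan\gamma_k=\|g_k\|\|q_k^\perp\|$. $\square$

Consider the MFR method for a positive function $P$, with iterates $z_k$ and $g_k=\nabla P(z_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$P(z_k+\alpha d_k)\le(1+\eta_k)P(z_k)+\sigma_0\alpha g_k^Td_k-\sigma_1\|\alpha d_k\|^2-2\sigma_2\alpha^2P(z_k).\tag{3.1}$$

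Here $0<r<1$, $0\le\sigma_0<1$, $\sigma_1>0$, $\sigma_2\ge0$ and $0\le\eta_k\to0$. The case $\sigma_2=\eta_k=0$ gives the Armijo-type search of [14]. The case $\sigma_0=0$ gives (1.6).

**Lemma 3.2.** *There is a coercive $C^\infty$ function $P:R^3\to[3/4,\infty)$, with $\|\nabla P(0)\|=1$, that has the following property. For every choice of the parameters in (3.1), there is a starting point from which the MFR iterates satisfy $P(z_k)\le2$ for all $k$ and have $0$ as an accumulation point.*

*Proof.* **Step 1: a spiral strip.** Let $\Gamma$ be a smooth simple closed curve in $R^2$, of length $T$, that contains $[-3,3]\times\{0\}$. On a thin neighborhood $N=\{|\xi|\le\bar\xi\}$ of $\Gamma$, use the arclength $t$ modulo $T$ and the signed distance $\xi$ as coordinates. We arrange that $(t,\xi)$ are the Cartesian coordinates when $|t|\le3$.

Let $\kappa\ge0$ be smooth, $T$-periodic, zero on $[-3,3]$ and not identically zero. Put

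$$\tau=t-\kappa(t)\xi^2.$$

The vector field $\nabla\tau$ is well defined on $N$. For small $\bar\xi$ we have $\partial\tau/\partial t>0$ and $\frac12\le\|\nabla\tau\|\le2$. The field is constant where $\tau\in[-3,3]$ modulo $T$.

Its integral curves solve $d\xi/dt=-\kappa(t)\xi\,G(t,\xi)$, where $G$ is smooth, positive and periodic in $t$. The return map on $\{t=0,\ \xi>0\}$ is therefore increasing and moves every point toward $0$. Choose an interval $I=(\omega_0-2\epsilon,\omega_0+2\epsilon)\subset(0,\bar\xi)$ that this map sends entirely below itself.

Let $S$ be the union, for $t>0$, of the integral curves starting from $I$. The successive images of $I$ are disjoint, so $S$ is an embedded strip that winds onto $\Gamma$. On $S$, the unreduced coordinate $\tau$ and the starting value $\omega\in I$ are single-valued smooth functions. They satisfy

$$\nabla\omega^T\nabla\tau=0,\qquad \|D^m\omega\|\le C_m\exp(C_m\tau).\tag{3.2}$$

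The bound follows from Gronwall's inequality for the backward flow. The derivatives of $\tau$ of each positive order are bounded.

**Step 2: the function.** Let $\beta:R\to[0,1]$ be smooth and $T$-periodic, equal to 0 on $[-2,2]$ and to 1 on $[3,T-3]$. Put

$$E(\tau)=\int_0^\tau\beta(s)\exp(s^2)\,ds.$$

Let $\Phi\ge0$ be smooth, zero for $\tau\le1$, and equal to $\int_\tau^\infty\exp(-E(s))\,ds$ for $\tau\ge2$. Let $\chi:I\to[0,1]$ be smooth and compactly supported, with $\chi(\omega)=1$ for $|\omega-\omega_0|\le\epsilon$.

Define $u=\chi(\omega)\Phi(\tau)$ on $S$, and $u=0$ elsewhere in $R^2$. Every derivative of $\Phi$ decays faster than any exponential. By (3.2), a partition of unity in $\tau$ writes $u$ as a sum of smooth compactly supported functions whose $C^m$ norms are summable for every $m$. Hence $u\in C^\infty$, and $\nabla u=0$ on $\Gamma$.

On the *core* $S_0=\{|\omega-\omega_0|\le\epsilon,\ \tau\ge2\}$ we have

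$$\nabla u=-\exp(-E(\tau))\nabla\tau.\tag{3.3}$$

In particular, $u$ is affine on each piece of the core with $\tau\in[-2,2]$ modulo $T$.

Let $b:R^2\to[0,1]$ be smooth and supported in $[-1,1]\times[-\bar\xi,\bar\xi]$, with $b(0)=1$. Let $V\ge0$ be smooth, coercive and zero on $N$. For $p\in R^2$ and $y\in R$, put

$$P(p,y)=1+u(p)+b(p)y+y^2+V(p).$$

Then $P$ is coercive, $P\ge3/4$ and $P(p,0)\ge1$. For $p\in N$ we have $\nabla P(p,0)=(\nabla u(p),b(p))$. Thus $\|\nabla P(0)\|=1$.

**Step 3: the iterates.** Start at $z_0=(p_0,0)$, where $\omega(p_0)=\omega_0$ and $\tau_0=\tau(p_0)$ is large and congruent to 3 modulo $T$. Put $\varepsilon(\tau)=\exp(-\tau^2/2)$. The constants $C$ below do not depend on $\tau_0$ or $k$.

We prove the following statements by induction, writing $\tau_k=\tau(p_k)$.

1. The point $z_k$ has the form $(p_k,0)$, and $q_k$ has zero last component.
2. The polygon $p_0,\dots,p_k$ lies in the core. Along it, $\tau$ increases at a rate of at least $1/4$ per unit length, and $|d\omega/d\tau|\le C\exp(C\tau)\varepsilon(\tau-1)$.
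3. The vectors $q_0,\dots,q_k$ satisfy (1.8) with $\nabla u(p_i)$ in place of $g_i$.
4. The angle $\gamma_k$ between $q_k$ and $\nabla\tau(p_k)$ is at most $\varepsilon(\tau_k)$.

They hold for $k=0$, since $b(p_0)=0$. Assume that they hold up to $k$. We first bound the length of the next step.

If $b(p_k)=0$, then $\alpha_k\le1$, (3.3) and statement 4 give

$$\|p_{k+1}-p_k\|\le\|\nabla u(p_k)\|^2\|q_k\|\le2\|\nabla u(p_k)\|\le\varepsilon(\tau_k).\tag{3.4}$$

Suppose that $b(p_k)\ne0$. The support of $b$ is at distance at least 2 from $p_0$, so (3.4) implies $k\ge1/\varepsilon(\tau_0)$. Thus $\eta_k$ and $u(p_k)$ are both small when $\tau_0$ is large. By (3.1) and $P(p,0)\ge1$,

$$\sigma_1\|p_{k+1}-p_k\|^2\le u(p_k)+2\eta_k\le\sigma_1/4.\tag{3.5}$$

Consider the new segment for as long as it stays in the core. In the first case, the direction of $\nabla\tau$ changes along it by at most $C\varepsilon(\tau_k)$. In the second case it does not change at all. So the segment makes an angle of at most $C\varepsilon(\tau_k)$ with $\nabla\tau$, and $\tau$ increases along it by at most 1.

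By (3.2), the two rate bounds in statement 2 hold on this segment. The total change of $\omega$ since $p_0$ is then at most

$$C\int_{\tau_0}^\infty\exp(C\tau)\varepsilon(\tau-1)\,d\tau<\epsilon/2.$$

Hence the segment cannot leave the core, and statement 2 holds for $k+1$.

If $b(p_{k+1})=0$, statements 1 and 3 are immediate. Otherwise the segment, which has length at most $1/2$, lies in a piece of the core where $u$ is affine. Then

$$1+g_{k+1}^Tq_k=1+\nabla u(p_{k+1})^Tq_k=1+\nabla u(p_k)^Tq_k=0.$$

So (1.8) gives $q_{k+1}=q_k$, whether we use $g_{k+1}$ or $\nabla u(p_{k+1})$. This proves statements 1 and 3.

The direction of $\nabla u$ changes along the polygon only where $\beta(\tau)=1$, and there it changes at a bounded rate. Apply Lemma 3.1 to the vectors $\nabla u(p_i)$. With $\tau=\tau_{k+1}$, the monotonicity of $E$ gives

$$\begin{aligned}\tan\gamma_{k+1}&\le C\exp(-E(\tau))\int_0^\tau\beta(s)\exp(E(s))\,ds\\
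&=C\exp(-E(\tau))\int_0^\tau\exp(-s^2)\,\frac{d}{ds}\exp(E(s))\,ds\\
&\le C\exp(-(\tau-T)^2)+C\exp\big(E(\tau-T)-E(\tau)\big).\end{aligned}$$

Since $E(\tau)-E(\tau-T)\ge(T-6)\exp((\tau-T)^2)$, the right side is at most $\varepsilon(\tau)$ for large $\tau_0$. This proves statement 4 and completes the induction. In particular $P(z_k)=1+\Phi(\tau_k)\le2$.

**Step 4: accumulation at the origin.** Suppose that $\{\tau_k\}$ is bounded. Then the polygon has finite length, $\|g_k\|$ is bounded away from zero, and $\|d_k\|$ is bounded. By Taylor's formula and $g_k^Td_k=-\|g_k\|^2$, the test (3.1) holds for all $\alpha$ below a fixed positive number. Since $\|d_k\|\ge\|g_k\|$, the step lengths are bounded away from zero. This contradicts the finite length of the polygon.

Hence $\tau_k\to\infty$, and the polygon winds onto $\Gamma$. Its step lengths tend to zero, by (3.4) and the first inequality in (3.5). Every point of $\Gamma\times\{0\}$, including the origin, is therefore an accumulation point. $\square$

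It remains to realize $P$ through a symmetric system for which the quotient (1.5) is exact.

**Theorem 3.1.** *Fix any parameters allowed in Step 0 of Algorithm 1. There are a $C^\infty$ mapping $F:R^4\to R^4$ and a starting point with the following properties. The Jacobian of $F$ is symmetric, the system $F(x)=0$ has a solution, and all level sets of $f=\frac12\|F\|^2$ are bounded. The iterates of Algorithm 1 have a nonstationary accumulation point, and*

$$\limsup_{k\to\infty}\|\nabla f(x_k)\|\ge1.$$

*Proof.* Let $P$ be as in Lemma 3.2 and put $H=\sqrt{2P}$. Choose a smooth function $\mu:R\to R$ that vanishes on $[-1,\,2\max\{1,\alpha_{-1}\}]$, takes the value $-\min H$ somewhere, and tends to $+\infty$ as $|s|\to\infty$. For $(z,s)\in R^3\times R$, define

$$F(z,s)=\big(s\nabla H(z),\ H(z)+\mu(s)\big).$$

This is the gradient of $sH(z)+\int_0^s\mu$, so its Jacobian is symmetric. Its last component tends to $+\infty$ as $\|(z,s)\|\to\infty$, so the level sets of $f$ are bounded. It vanishes when $z$ minimizes $H$ and $\mu(s)=-\min H$.

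On the hyperplane $s=0$ we have

$$F(z,0)=(0,H(z)),\qquad f(z,0)=P(z),\qquad \nabla f(z,0)=(\nabla P(z),0).$$

If $P(z)\le2$ and $0<\alpha\le\max\{1,\alpha_{-1}\}$, then $\mu(\alpha H(z))=0$. Consequently

$$\frac{F\big((z,0)+\alpha F(z,0)\big)-F(z,0)}{\alpha}=\big(H(z)\nabla H(z),0\big)=(\nabla P(z),0).$$

On this hyperplane, (1.6) is the test (3.1) with $\sigma_0=0$.

Let $\{z_k\}$ be the sequence of Lemma 3.2 for these parameters. By induction, Algorithm 1 started at $(z_0,0)$ generates $x_k=(z_k,0)$. The origin is an accumulation point of this sequence, and $\|\nabla f(0)\|=1$. $\square$

The Jacobian of this $F$ is Lipschitz on bounded sets, so the example satisfies Assumption 1 of [15]. The lower limit in Theorem 2.1 of [15] therefore cannot be replaced by a limit.

All our examples use particular starting points, no restarts, and functions that are flat to infinite order somewhere. We have not determined whether the same behavior is possible for real analytic functions.

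## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16 (2005), 531-547.

[2] M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, IMA J. Numer. Anal., 5 (1985), 121-124.

[3] H. B. Curry, The method of steepest descent for non-linear minimization problems, Quart. Appl. Math., 2 (1944), 258-261.

[4] Y. Dai and Y. Yuan, Convergence properties of the Fletcher-Reeves method, IMA J. Numer. Anal., 16 (1996), 155-164.

[5] Y. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim., 10 (1999), 177-182.

[6] R. Fletcher and C. M. Reeves, Function minimization by conjugate gradients, Comput. J., 7 (1964), 149-154.

[7] J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., 2 (1992), 21-42.

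[8] L. Grippo and S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, Math. Program., 78 (1997), 375-391.

[9] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, SIAM J. Numer. Anal., 37 (1999), 152-172.

[10] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617, 2026.

[11] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Program., 12 (1977), 241-254.

[12] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Lecture Notes in Math. 1066, Springer, 1984, 122-141.

[13] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[14] L. Zhang, W. Zhou and D. Li, Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search, Numer. Math., 104 (2006), 561-572.

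[15] B. Zou and L. Zhang, A nonmonotone inexact MFR method for solving symmetric nonlinear equations, Adv. Model. Optim., 18 (2016), no. 1.

[16] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (ed.), Integer and Nonlinear Programming, North-Holland, 1970, 37-86.
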